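\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=.8in]{geometry}

\begin{document}

\title{{\Large\bf A social welfare function with uncovered, monotonic and clone-independent winners and asymptotically no ties}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou (2024) introduced the DSR-scoring method. This polynomial-time social welfare function is anonymous, neutral, strongly Paretian and strongly Gehrlein-stable, reproduces the majority relation when that relation is an ordering, and has uncovered winners in tournaments. We construct a polynomial-time social welfare function, on all profiles of weak orders, with these properties and three more. Its winner set is monotonic (a raised winner remains a winner), its winner set is independent of clones, and, for each fixed number of alternatives, the proportion of profiles at which its ranking has a tie tends to zero as the electorate grows. We then ask whether every tie among winners could be breakable by one added ballot headed by the desired winner. Together with uncovered winners, monotonicity and independence of clones, this is impossible for neutral rules that use only majority margins, and for rules that agree with maximin on three alternatives. Finally, we answer Hou's open question. The DSR winners are Copeland winners in every tournament on $m$ alternatives if and only if $m\le 6$, and for every $m\ge 8$ the two winner sets can be disjoint.

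{\em Keywords}: Social welfare function, uncovered set, independence of clones, monotonicity, resolvability, Copeland method
\end{abstract}

\section{Introduction}

Arrow's theorem (Arrow, 1963) forces the designer of a social welfare function (SWF) to choose among attractive conditions, so it matters which lists of conditions can be met at once. Hou (2024) proved that one such list is met by his dominating-set-relaxed (DSR) scoring method. The list consists of anonymity, neutrality, non-dictatorship, the two Pareto principles, the Condorcet winner and loser principles, strong Gehrlein-stability, agreement with a transitive majority relation, uncovered winners in tournaments, and polynomial running time. He also showed that DSR winners are Copeland winners in tournaments with at most four alternatives, and conjectured the same for larger tournaments.

Three standard conditions are absent from the list: monotonicity, independence of clones (Tideman, 1987), and resolvability, which asks that ties be rare. The DSR method violates the last two. The difficulty is to add all three while keeping the winners uncovered. Familiar rules each miss one of these four requirements (see the comparison in Holliday and Pacuit, 2023).
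\begin{itemize}
\item The uncovered set (Fishburn, 1977; Miller, 1980) is not resolvable.
\item The Copeland method with ties broken by maximin is not independent of clones.
\item The method of Schulze (2011) can elect a covered alternative.
\end{itemize}
Berker et al.\ (2025) transform any neutral rule into one that is composition-consistent in the sense of Laffond et al.\ (1996), and hence independent of clones. Their transformation retains monotonicity only in a weakened, clone-aware form. There are also informal proposals from the Election-Methods mailing list. The chain-climbing methods of Heitzig and Simmons use an extra ordering of the alternatives, supplied by approval scores or a random ballot. Munsterhjelm's Friendly Cover is, as far as we know, independent only of pairs of clones. We know of no earlier anonymous deterministic rule on ranked ballots that meets all four requirements.

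This paper has three results.
\begin{itemize}
\item[$\diamond$] We construct a polynomial-time SWF that has all the properties in the above list, has a monotonic and clone-independent winner set, and is asymptotically resolvable (Theorem 3). It comes from a general transformation, which makes any anonymous, neutral and monotonic refinement of the uncovered set independent of clones and keeps it monotonic (Theorems 1 and 2).
\item[$\diamond$] For two broad classes of rules, the other usual kind of resolvability, by a single added ballot, is incompatible with the remaining three requirements (Theorem 4). We take the added ballot to be headed by the desired winner. Holliday (2024, 2026) has related impossibilities based on positive involvement, which we do not assume.
\item[$\diamond$] Hou's conjecture holds for up to six alternatives and fails from seven on (Theorem 5).
\end{itemize}

The idea of contracting clone sets before applying a given rule is taken from Laffond et al.\ and Berker et al. Attaching partitions to single alternatives is Hou's device, although our partitions are different. The new step is a type of partition that survives both cloning and the lowering of an alternative, with a proof that such partitions never eliminate every uncovered alternative.

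Section 2 fixes the notation and Section 3 introduces the partitions. Section 4 turns them into a rule, and Section 5 proves its properties and the impossibility theorem. Section 6 deals with the Copeland method, and Section 7 concludes.

\section{Notation and preliminary}

We use the following {\em notation}.
\begin{itemize}
\item[-] A {\bf profile} $\varrho$ gives each of $n$ voters $k$ a weak order $\succeq_k$ on a set $X$ of $m$ alternatives. Both $X$ and $n$ may vary. The restriction to $Y\subseteq X$ is $\varrho|Y$. A voter ranks a set {\bf first} ({\bf last}) if she puts its members strictly above (below) all other alternatives.
\item[-] Let $s_k(x,y)$ be $1$, $0$ or $-1$ according as $x\succ_k y$, $x\sim_k y$ or $y\succ_k x$. The {\bf margin} is $g(x,y)=\sum_k s_k(x,y)$, and $M(x,y)$ is its sign. We say that $x$ {\bf beats} $y$ if $M(x,y)=1$.
\item[-] Following McKelvey (1986), $x$ {\bf covers} $y$ if $x$ beats $y$ and $M(x,z)\ge M(y,z)$ for all $z\in X$. In tournaments this is the usual relation. It is irreflexive and transitive, so each covered alternative is covered by an uncovered one. It persists in every restriction containing $x$ and $y$. The uncovered set is $UC(\varrho)$.
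\item[-] A nonempty $C\subseteq X$ is a {\bf clone set} if $s_k(u,w)=s_k(v,w)$ for all $k$, all $u,v\in C$ and all $w\notin C$. In particular, an alternative that some voter ranks strictly between two members of $C$ belongs to $C$.
\item[-] A profile $\varrho'$ is obtained by {\bf raising} $x$ in $\varrho$ if the two agree on $X\setminus\{x\}$ and $s'_k(x,y)\ge s_k(x,y)$ for all $k,y$. {\bf Lowering} is the reverse operation.
\item[-] A profile is {\bf rich} if, for all distinct $u,v$, some voter ranks $u$ first and $v$ last. Restrictions of rich profiles are rich.
\end{itemize}

A social choice correspondence (SCC) $H$ assigns a nonempty set of winners to each profile. The winners of an SWF form the top class of its ranking. We need the following {\em conditions}.
\begin{itemize}
\item[-] {\bf Anonymity} and {\bf neutrality}: the outcome is unaffected by renaming voters, and follows any renaming of alternatives.
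\item[-] {\bf Monotonicity}: a winner remains a winner when it is raised.
\item[-] {\bf Independence of clones}: let $C\ne X$ be a clone set, let $c\in C$, and put $\varrho^c=\varrho|((X\setminus C)\cup\{c\})$. Then $H(\varrho)\setminus C=H(\varrho^c)\setminus\{c\}$, and $H(\varrho)$ meets $C$ if and only if $c\in H(\varrho^c)$. This is equivalent to deleting clones one at a time.
\item[-] {\bf Asymptotic resolvability}: for each fixed $m$, the proportion of $n$-voter profiles with several winners tends to $0$ as $n\to\infty$.
\item[-] {\bf Strong Pareto}: if $x\succeq_k y$ for all $k$, strictly for some $k$, then $x$ is ranked above $y$.
\item[-] {\bf Strong Gehrlein-stability}, in Hou's form: if each member of $A$ beats each non-member, then each member is ranked above each non-member.
\end{itemize}
A {\bf base rule} is an anonymous, neutral and monotonic SCC $G$ with $G(\varrho)\subseteq UC(\varrho)$ for all $\varrho$. Until Theorem 3, $G$ is an arbitrary fixed base rule.

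\section{Excluding partitions}

\subsection{Motivation and definition}

Suppose that we follow $G$ on rich profiles, and that $x$ loses at one of them. Independence of clones forces $x$ and its copies to lose after any cloning. Monotonicity forces each copy to keep losing when it is lowered, even though this may destroy the clone set. The lowered copy can then be cloned again, and so on. We look for an easily tested condition that survives all these operations.

Let $K\subset X$ be nonempty, and let $\mathcal Z$ be a partition of $X\setminus K$ into clone sets of $\varrho|(X\setminus K)$, called {\bf blocks}. The {\bf contracted profile} has $K$ and the blocks as its alternatives. In it, each voter represents $K$ by one of her best members of $K$, represents each block by one of her worst members of that block, and ranks the sets as she ranks these representatives. Thus her comparison of two blocks is the common comparison of their members, and her comparison of $K$ with a block $Z$ is
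$$\max\{s_k(u,z):u\in K,\ z\in Z\}.\eqno(1)$$
For $u,v\in K$, write $u\rhd v$ if $u\succ_k w\succ_k v$ for some voter $k$ and some $w\notin K$.

\medskip
\textbf{Definition 1} The pair $(K,\mathcal Z)$ is an {\bf excluding partition} for $x\in K$ if the following hold.
\begin{itemize}
\item[(E1)] There are at least two blocks, and each is a clone set of $\varrho|(X\setminus K)$.
\item[(E2)] For each block $Z$, some voter ranks $Z$ first and $K$ last.
\item[(E3)] Any three distinct blocks appear in each of their six strict orders on some ballot.
\item[(E4)] Whenever $u\rhd v$, we do not have $v\rhd u$, and no voter has $x\succeq_k u\succ_k v$.
\item[(E5)] In the contracted profile, some block beats $K$, and $K$ is not a winner of $G$.
\end{itemize}
We call $x$ {\bf excluded} if it has an excluding partition.

\medskip
\textbf{Example 1} Take five ballots $abc$, four $bca$, three $cab$, and one each of $acb$, $bac$, $cba$. Then $g(a,b)=3$, $g(b,c)=5$ and $g(c,a)=1$. Suppose that $G$ selects only $a$. Then $(\{c\},\{\{a\},\{b\}\})$ excludes $c$, and $b$ is excluded similarly. If $c$ is replaced by a clone set $C$, then $(C,\{\{a\},\{b\}\})$ excludes each member of $C$. It still excludes that member after the member is lowered on any ballots.

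\subsection{Two lemmas}

A {\bf transversal} of $(K,\mathcal Z)$ consists of one member of $K$ and one member of each block.

\medskip
\textbf{Lemma 1} Let $(K,\mathcal Z)$ exclude $x$.
\begin{itemize}
\item[(1)] There is a block each of whose members beats every member of $K$. Also, some uncovered alternative beats every member of $K$.
\item[(2)] For every transversal $Y$, the member of $K$ in $Y$ is not in $G(\varrho|Y)$.
\item[(3)] The pair still excludes $x$ after $x$ is lowered.
\end{itemize}

\textbf{Proof} By (1), the profile $\varrho|Y$ is, up to names, obtained from the contracted profile by lowering $K$. With (E5) and the monotonicity of $G$, this gives statement (2) and the first part of statement (1). For the second part, take a member of that block or an uncovered alternative covering it.

Now lower $x$. Conditions (E1) and (E3) do not involve $x$, and the voters in (E2) still serve. In the contracted profile $K$ is lowered, so (E5) persists. By (E4) with $u=x$, no relation $x\rhd v$ held before, and lowering cannot create one. Hence a new relation $u\rhd x$ violates neither part of (E4). The other relations $u\rhd v$ are unchanged, and a comparison $x\succeq_k u$ can only be lost. Q.E.D.

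\medskip
\textbf{Lemma 2} Let $(K,\mathcal Z)$ exclude $x$ and let $(K',\mathcal Z')$ exclude $x'$. If $x'\notin K$, then $K\cap K'=\emptyset$.

\textbf{Proof} By Lemma 1(1), some alternative outside $K$ beats all of $K$, and some alternative outside $K'$ beats all of $K'$. If $K\cup K'=X$, these two would beat each other. So there is $w\notin K\cup K'$.

Suppose that $u\in K\cap K'$. Let $Z\in\mathcal Z$ contain $x'$, and let voter $k$ rank $Z$ first and $K$ last. Each $y$ in another block of $\mathcal Z$ satisfies
$$x'\succ_k y\succ_k u.\eqno(2)$$
Each such $y$ lies in $K'$, since otherwise $x'\rhd u$ would hold in $K'$, contrary to (E4). Hence $w\in Z$. Fix one such $y$. A voter who ranks its block first and $K$ last has $y\succ w\succ u$, so $y\rhd u$ holds in $K'$. Now (2) contradicts (E4) for $x'$. Q.E.D.

\section{Linking excluding partitions with selecting and ranking}

\subsection{The rule}

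Define
$$F_G(\varrho)=\{x\in UC(\varrho): x\mbox{ is not excluded}\}.\eqno(3)$$
Different alternatives may be excluded through different contracted profiles, so we must prove that some alternative remains.

\medskip
\textbf{Theorem 1} For every base rule $G$ and every profile $\varrho$, the set $F_G(\varrho)$ is nonempty.

\textbf{Proof} Suppose that every uncovered alternative is excluded. Choose a maximal family of excluding partitions $(K_i,\mathcal Z_i)$, $1\le i\le t$, with pairwise disjoint sets $K_i$. By Lemma 2 and maximality, every excluded alternative lies in some $K_i$. Hence
$$UC(\varrho)\subseteq K_1\cup\dots\cup K_t.\eqno(4)$$
By Lemma 1(1), all of $K_i$ is beaten by a member of another $K_j$. So $t\ge2$, and $t=2$ would give two alternatives that beat each other. Thus $t\ge3$, and the sets $W_{ij}=X\setminus(K_i\cup K_j)$ are nonempty. We start with two facts about distinct indices $i,j$.

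\smallskip
{\em (A) The set $K_j$ cannot meet two blocks of $\mathcal Z_i$ while $W_{ij}$ meets a third.}

Otherwise take $u,v\in K_j$ and $w\in W_{ij}$ from these three blocks. By (E3), both $u\rhd v$ and $v\rhd u$ hold in $K_j$, contrary to (E4).

\smallskip
Say that $i$ {\bf points to} $j$ if $W_{ij}$ is contained in a single block of $\mathcal Z_i$. All other blocks then lie in $K_j$, so by (A) there is exactly one other block.

\smallskip
{\em (B) If neither of $i,j$ points to the other, then $K_j$ is a block of $\mathcal Z_i$.}

Suppose that some $Z\in\mathcal Z_i$ contains a member $u$ of $K_j$ and also meets $W_{ij}$. As $i$ does not point to $j$, the set $W_{ij}\setminus Z$ is nonempty. Take any $v\in W_{ij}\cap Z$ and $w\in W_{ij}\setminus Z$, and a voter who ranks the $\mathcal Z_j$-block of $v$ first and $K_j$ last. She prefers $w$ to $u$. By (E1) for $Z$, she also prefers $w$ to $v$. So $w$ is in the $\mathcal Z_j$-block of $v$. Since $v$ and $w$ were arbitrary, $j$ points to $i$, a contradiction. Thus each block of $\mathcal Z_i$ lies in $K_j$ or in $W_{ij}$, and by (A) exactly one lies in $K_j$.

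\smallskip
{\em Case 1: no index points to another.} By (B), $K_j\in\mathcal Z_i$ whenever $i\ne j$. Let $Z\in\mathcal Z_i$ be different from all of $K_1,\dots,K_t$, and let $i,j,l$ be distinct. If $Z$ met two blocks of $\mathcal Z_j$, then by (E3) some voter would put $K_l$ strictly between two members of $Z$, contrary to (E1). So $Z$ lies in a block of $\mathcal Z_j$, and by the symmetric argument it equals that block.

Hence the partition $\mathcal Z_i\cup\{K_i\}$ of $X$ is the same for all $i$. Given two of its parts, we can choose $i$ so that neither is $K_i$. Therefore (E1) shows that every part is a clone set of $\varrho$.

Let $Y$ be a transversal and let $z\in G(\varrho|Y)$. By Lemma 1(2), $z$ lies in no $K_i$. By (4), $z$ is covered by a member of some $K_i$. Since $K_i$ is a clone set, its member in $Y$ covers $z$ in $\varrho|Y$. This contradicts $G\subseteq UC$.

\smallskip
{\em Case 2: some index points to another}, say $1$ to $2$. We claim that each of $1,2,3$ points to another of these three. Below, $\{i,j,l\}=\{1,2,3\}$.
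\begin{itemize}
\item[(a)] Suppose that there is $w\notin K_1\cup K_2\cup K_3$, and that $i$ points to $j$. One block of $\mathcal Z_i$ contains $K_l\cup\{w\}$, so $K_l$ is not a block. The other block lies in $K_j$, so $W_{il}$ meets both blocks and $i$ does not point to $l$. By (B), $l$ points to $i$. Consequently $3$ points to $1$, and then $2$ points to $3$.
\item[(b)] Suppose that $X=K_1\cup K_2\cup K_3$, and that $i$ points to neither $j$ nor $l$. Then each of $K_j,K_l$ meets at least two blocks of $\mathcal Z_i$. If there are just two blocks, a voter who ranks $K_j$ last ranks each block above the other, which is absurd. If there are more, take two blocks met by $K_j$. By (A), $K_l$ meets only these two. Any third block then lies in $K_j$, which contradicts (A) for $K_l$.
\end{itemize}
This proves the claim. For $i=1,2,3$ we can therefore write $\mathcal Z_i=\{A_i,B_i\}$, where $A_i$ is contained in one of the other two sets $K_j$ and $B_i$ contains the remaining one.

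If $A_i$ and $A_l$ lie in the same $K_j$, they intersect. Otherwise $A_i\cup K_i\subseteq B_l$, while a voter who ranks $A_i$ first and $K_i$ last puts $A_l$ strictly between them, contrary to (E1). So we can choose $y_j\in K_j$ for $j=1,2,3$ such that $Y=\{y_1,y_2,y_3\}$ meets every $A_i$. Then $Y$ is a transversal of all three partitions, and Lemma 1(2) gives $G(\varrho|Y)=\emptyset$, a contradiction. Q.E.D.

\medskip
We obtain an SWF $\Phi_G$ by repeated selection. Its top class is $F_G(\varrho)$. Each further class is the value of $F_G$ at the restriction of $\varrho$ to the alternatives not yet ranked.

\subsection{Complexity}

\textbf{Proposition 1} If $G$ is computable in time polynomial in $m$ and $n$, then so are $F_G$ and $\Phi_G$.

\textbf{Proof} Conditions (E1)--(E5) can be checked in polynomial time for a given $x$, $K$ and $\mathcal Z$. So it suffices to list polynomially many candidate pairs. By (E2), $K$ is a bottom segment of some ballot, which leaves at most $mn$ choices. Put $R=X\setminus K$. If there are two blocks, one is a top segment of some ballot, which again leaves at most $mn$ choices.

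Suppose that there are at least three blocks. By (E3), a clone set of $\varrho|R$ that meets two blocks contains every other block. Repeating this with another pair shows that it equals $R$. So two alternatives share a block exactly when the smallest clone set of $\varrho|R$ containing them is not $R$. That set is found by starting with the pair and repeatedly adding any outsider that some voter compares differently with two current members. Hence $K$ determines $\mathcal Z$ in polynomial time. Q.E.D.

\section{Properties}

\subsection{When used as an SCC or an SWF}

\textbf{Theorem 2} For every base rule $G$, the SCC $F_G$ has the following properties.
\begin{itemize}
\item[(1)] It is anonymous and neutral. Its winners are uncovered and include all unbeaten alternatives.
\item[(2)] It is monotonic.
\item[(3)] It is independent of clones.
\item[(4)] At a rich profile, its winners are the winners of $G$ together with the unbeaten alternatives. At a rich profile without majority ties, it therefore coincides with $G$.
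\end{itemize}

\textbf{Proof} (1) This follows from (3) in Section 4.1 and Lemma 1(1).

(2) If $y$ covers $x$ after $x$ is raised, then it covered $x$ before. By Lemma 1(3), if $x$ is excluded after being raised, then it was excluded before.

(3) Let $C\ne X$ be a clone set. The profiles $\varrho^c$, $c\in C$, differ only in the name of $c$, so we may choose $c$ freely. Let $\pi$ send $C$ to $c$ and fix the other alternatives.

Suppose first that some excluding partition in $\varrho$ has $X\setminus K\subseteq C$. By Lemma 1(1), a member of $C$ beats everything outside $C$, and hence every member of $C$ does. All outsiders are then covered in both profiles. By Theorem 1, $F_G(\varrho^c)=\{c\}$ and $\emptyset\ne F_G(\varrho)\subseteq C$, as required.

Now assume that there is no such partition. We show that
$$x\mbox{ is excluded in }\varrho\quad\Longleftrightarrow\quad\pi(x)\mbox{ is excluded in }\varrho^c.\eqno(5)$$
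Given an excluding partition for $\pi(x)$, take the preimages of its parts under $\pi$. Conditions (E1)--(E3) carry over, and the contracted profile is unchanged. If $u\rhd v$ in the new partition, then $\pi(u)\rhd\pi(v)$ in the old one, and in particular $u,v$ are not both in $C$. A violation of (E4) would therefore project to a violation in $\varrho^c$. So $x$ is excluded.

Conversely, let $(K,\mathcal Z)$ exclude $x$ in $\varrho$. If $C$ met both $K$ and a block $Z$, a voter ranking $Z$ first and $K$ last would force every other block into $C$. The same argument with another block would force $Z$ into $C$, contrary to our assumption. If $C$ contained two blocks, then by (E3) it would contain them all, which is again ruled out. Two possibilities remain.
\begin{itemize}
\item[(a)] $C\subseteq K$. We choose $c=x$ if $x\in C$, and any $c$ otherwise.
\item[(b)] $C$ is disjoint from $K$ and contains at most one block. We choose $c$ in that block if there is one, and any $c$ otherwise.
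\end{itemize}
Deleting $C\setminus\{c\}$ removes neither $x$ nor a whole block, so (E1)--(E4) are inherited. By (1) in Section 3.1, the contracted profile changes at most by a lowering of $K$. So (E5) is inherited too, and (5) is proved.

Finally, an alternative outside $C$ is covered in $\varrho$ exactly when it is covered in $\varrho^c$. A member of $C$ is covered by an outsider exactly when $c$ is covered in $\varrho^c$. Some member of $C$ is covered by no other member. Together with (5), these facts give independence of clones.

(4) For $m\le2$ nothing is excluded, and the uncovered alternatives are the unbeaten ones. Let $m\ge3$, let $\varrho$ be rich, and let $(K,\mathcal Z)$ exclude $x$. If $v\in K\setminus\{x\}$, a voter ranking $x$ first and $v$ last gives $x\rhd v$, contrary to (E4). If a block had two members, a voter ranking them first and last would contradict (E1). So all parts are singletons, and the contracted profile is $\varrho$ itself. Conversely, by richness, the partition into singletons satisfies (E1)--(E4) for every $x$. Hence $x$ is excluded exactly when it is beaten and $x\notin G(\varrho)$. Without majority ties, an unbeaten alternative is the only uncovered one and so belongs to $G(\varrho)$. Q.E.D.

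\medskip
From now on, $G$ is the Copeland method with maximin tie-breaking. It selects the alternatives that lexicographically maximize
$$\Big(\sum_{y}M(x,y),\ \min_{y\ne x}g(x,y)\Big).$$
Raising $x$ weakly increases both entries for $x$ and weakly decreases them for every other alternative. If $x$ covers $y$, its first entry is strictly larger. So $G$ is a base rule. Write $\Phi=\Phi_G$.

\medskip
\textbf{Theorem 3} The SWF $\Phi$ is defined on all profiles of weak orders and has the following properties.
\begin{itemize}
\item[(1)] It is anonymous, neutral, non-dictatorial (for $m,n\ge2$), and computable in polynomial time.
\item[(2)] It ranks $x$ above $y$ whenever $x$ covers $y$. It satisfies the weak and strong Pareto principles, strong Gehrlein-stability, and the Condorcet winner, Condorcet loser and Smith set principles.
\item[(3)] It returns the majority relation whenever that relation is an ordering. Hence it satisfies independence of irrelevant alternatives on any domain of such profiles, and it agrees with approval voting on dichotomous preferences.
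\item[(4)] Its winner set is monotonic and independent of clones.
\item[(5)] Its whole ranking is strict at every rich profile in which the margins $g(u,v)$, $u\ne v$, are pairwise distinct. For fixed $m$, the proportion of $n$-voter profiles at which the ranking has a tie is $O(n^{-1/2})$, both among profiles of linear orders and among profiles of weak orders.
\end{itemize}

\textbf{Proof} (1) Use Theorem 2(1) and Proposition 1. By anonymity, if one voter were a dictator then all would be, which is impossible when two voters disagree.

(2) As long as $x$ is unranked, it covers $y$ in the remaining profile, so $y$ is not selected. If $x$ Pareto dominates $y$, then $g(x,y)>0$ and $s_k(x,z)\ge s_k(y,z)$ for all $k,z$, so $x$ covers $y$. If each member of $A$ beats each non-member, then each member covers each non-member. The other principles are special cases of these two.

(3) In every restriction, the top class of the majority ordering consists of the unbeaten alternatives, and it covers the rest. By Theorem 2(1), exactly this class is selected. For dichotomous preferences, $g(x,y)$ is the difference of the approval scores.

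(4) This is Theorem 2(2) and 2(3).

(5) Both hypotheses pass to restrictions. Distinct margins are nonzero, because $g(u,v)\ne g(v,u)$, and they give distinct maximin scores. By Theorem 2(4), each round selects the unique winner of $G$.

Now draw the $n$ ballots independently and uniformly. The profile fails to be rich with exponentially small probability. For distinct ordered pairs $(u,v)$ and $(u',v')$, the difference $g(u,v)-g(u',v')$ is a sum of $n$ independent copies of a nonconstant bounded integer variable. It therefore vanishes with probability $O(n^{-1/2})$. A union bound completes the proof. Q.E.D.

\medskip
\textbf{Remark 1} Statement (4) concerns winners, not lower positions in the ranking, and a unique winner may be joined by others when it is raised. On profiles with few distinct ballots, $F_G$ may return the whole uncovered set. We also do not claim Hou's $O(m^3)$ running time.

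\subsection{Breaking ties with one ballot}

Call an SCC {\bf one-ballot resolvable} if, whenever $x$ is one of several winners, adding a suitable linear ballot with $x$ first makes $x$ the only winner. Call it {\bf pairwise} if it depends only on the margins. The {\bf maximin} winners are those maximizing $\min_{y\ne x}g(x,y)$.

\medskip
\textbf{Theorem 4} Let $H$ be an SCC on profiles of linear orders that selects only uncovered alternatives, is monotonic, and is independent of clones. Then $H$ is not one-ballot resolvable in either of the following cases.
\begin{itemize}
\item[(1)] $H$ is neutral and pairwise, and is defined for up to six alternatives.
\item[(2)] $H$ is defined for up to four alternatives, and on three alternatives it selects exactly the maximin winner whenever that winner is unique.
\end{itemize}

\textbf{Proof} Suppose that $H$ is one-ballot resolvable.

(1) Every skew-symmetric integer matrix whose off-diagonal entries have equal parity is the margin matrix of a profile of linear orders (Debord, 1987). Increasing $g(x,y)$ by $2$ keeps a winner $x$ winning. To see this, add a ballot with $y$ directly above $x$, add its reverse, and then swap $x$ and $y$ on the first of these.

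Take alternatives $a_i,e_i$ with $i$ modulo $3$. Let $a_i$ beat $e_i$, and let both beat $a_{i+1}$ and $e_{i+1}$. Give the three victories of $e_i$ over $a_{i+1}$ margin $6$, and all other victories margin $2$. Since $a_i$ covers $e_i$, some $a=a_{i+1}$ wins. Put $e=e_i$, and let $S$ consist of the other four alternatives.

Raise the margins of $a$ over $S$ to $4$. After adding at most one ballot with $a$ first, we obtain margins $g'$ at which $a$ is the only winner. For some $\mu\in\{4,5\}$ and all $s\in S$, we have
$$g'(a,s)=\mu,\qquad g'(e,a)\ge5,\qquad g'(s,e)\le3.$$
Lower $e$ to obtain $g''$ with $g''(e,a)=g''(a,s)=g''(s,e)=\mu$ for all $s\in S$.

The matrix $g''$ is realized by a profile in which $S$ is a clone set. Indeed, realize the three-alternative cycle and the margins inside $S$ separately, equalize the numbers of voters by adding reversed pairs, and substitute the second profile into the first. The cycle has three equal margins, so all three of its alternatives win. By independence of clones, $e$ wins at $g''$. By monotonicity, $e$ wins at $g'$, a contradiction.

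(2) Consider the profile
$$9:\ abcd,\qquad 7:\ dcab,\qquad 4:\ cbda,\qquad 3:\ dabc.$$
Here $a$ beats $b$ and $c$, both of these beat $d$, $b$ beats $c$, and $d$ beats $a$. So $b$ covers $c$, and $c$ loses.
\begin{itemize}
\item[(a)] Raise $d$ by changing $cbda$ to $cdba$. Then $\{a,b\}$ is a clone set. Deleting $b$ leaves $g(a,c)=1$, $g(c,d)=3$, $g(d,a)=5$, where $c$ is the maximin winner. So $d$ loses in the original profile.
\item[(b)] Instead raise $a$ by changing $dcab$ to $dacb$. Then $\{b,c\}$ is a clone set. Deleting $c$ leaves $g(a,b)=15$, $g(b,d)=3$, $g(d,a)=5$, where $d$ is the maximin winner. So $a$ loses in the original profile.
\end{itemize}
Therefore $b$ wins. Raise it by changing $cbda$ to $bcda$ and $dabc$ to $bdac$. Add at most one ballot with $b$ first to reach a profile $\varrho'$ where $b$ is the only winner.

Now lower $a$ to the bottom of the ballots $bdac$ and of the added ballot. Then $\{c,d\}$ is a clone set. Deleting $d$ leaves nine ballots $abc$, seven $cab$, and seven or eight $bca$. Thus $g(a,b)\ge8$, $g(b,c)\ge9$ and $0<g(c,a)\le6$, so $a$ is the maximin winner. By independence of clones and monotonicity, $a$ wins at $\varrho'$, a contradiction. Q.E.D.

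\section{Comparison with the Copeland method}

No anonymous, neutral and clone-independent SCC can always select Copeland winners, even with four alternatives. All three alternatives win at the profile $abc,bca,cab$. After $b$ is replaced by two clones ranked in the same order by everyone, $c$ must still win, although it has one victory and $a$ has two. So Hou's four-alternative containment cannot be added to Theorem 3, and the DSR method is not independent of clones. By Theorem 2(4), however, the winners of $\Phi$ are Copeland winners at every rich profile without majority ties, for every $m$.

We now settle Hou's conjecture about his own method. In a tournament with $m\ge2$, let $D(x)$ be the set of alternatives beaten by $x$, and let $d(x)=|D(x)|$. Call $z$ {\bf blocked} if it is uncovered and some $w$ beating $z$ satisfies $D(w)\cap D(z)=\emptyset$. Such a $w$ is a {\bf witness} for $z$. In that case $d(w)+d(z)\le m-1$, and $z$ loses to every other member of $D(w)$. Hence no alternative is a witness for two others.

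In tournaments, the blocked alternatives are exactly those to which Hou's Definition 4 attaches no partition. His formulas (6) and (7) then read as follows. Each unblocked $z$ gives $d(z)$ points to itself and $1+|D(x)\cap D(z)|$ points to each $x$ that beats it. Blocked alternatives give no points. The DSR winners maximize the total $\psi$, and they are uncovered (Hou, 2024, Proposition 6). Put $f(d)=d(d+3)/2$. Counting the pairs inside $D(x)$ gives
$$\psi(x)=f(d(x))-L(x),\qquad L(x)=d(x)\,[x\mbox{ blocked}]+\sum_{\substack{z\in D(x)\\ z\text{ blocked}}}\big(1+|D(x)\cap D(z)|\big),\eqno(6)$$
where a bracket equals $1$ if its condition holds and $0$ otherwise.

\medskip
\textbf{Theorem 5}
\begin{itemize}
\item[(1)] In every tournament with $m\le6$, all DSR winners are Copeland winners.
\item[(2)] Some tournament with $m=7$ has a DSR winner that is not a Copeland winner.
\item[(3)] For every $h\ge2$ and $m>h(h+5)/2$, some tournament on $m$ alternatives has a unique DSR winner, and this winner has $h-1$ fewer victories than the unique Copeland winner. In particular, the two winner sets can be disjoint for every $m\ge8$.
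\end{itemize}

\textbf{Proof} (1) Let $\Delta$ be the largest value of $d$. The claim is clear if $\Delta=m-1$ or if all values of $d$ are equal. Two cases remain.

\smallskip
{\em Case 1: $\Delta=m-2$ and $4\le m\le6$.} Let $d(x)=\Delta$, and let $u$ be the one alternative that beats $x$. It suffices to show $L(x)\le\Delta$, since then $\psi(x)\ge f(\Delta-1)+1$. This is clear if $D(x)$ has no blocked member. Otherwise, each blocked $z\in D(x)$ beats $u$, because $x$ does not cover it. So a witness for $z$ is either $x$ or a member of $D(x)\cap D(u)$.

If $x$ is a witness for $z$, then $D(z)=\{u\}$. As $z$ is uncovered, $u$ beats all other members of $D(x)$. These are covered by $x$, and $x$ is unblocked, so $L(x)=1$.

Otherwise the blocked members of $D(x)$ and their witnesses form disjoint pairs inside $D(x)$, and $x$ is again unblocked. With one pair, $L(x)\le1+(\Delta-2)$. With two pairs $(w,z)$ and $(w',z')$ we have $\Delta=4$, and we may assume that $z$ beats $z'$. The witness conditions successively imply that $z'$ beats $w$, that $w$ beats $w'$, and that $w'$ beats $z$. Each of $z,z'$ thus beats exactly one member of $D(x)$, and $L(x)=4$.

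\smallskip
{\em Case 2: $m=6$ and $\Delta=3$.} Suppose that a DSR winner $y$ has $d(y)\le2$. Since $y$ is uncovered and $\Delta=3$, we have $d(y)=2$. Write $D(y)=\{p,q\}$ with $p$ beating $q$. Let $A$ be the three alternatives that beat $y$, and put $P=D(p)\cap A$ and $Q=D(q)\cap A$. Then $P\cup Q=A$. All members of $A$ beat $y$, so only $p$ and $q$ can be witnesses for members of $A$.

Suppose that $P\cap Q=\emptyset$. Each member of $A$ beats $y$ and exactly one of $p,q$. Hence $y$ is unblocked, $A$ is a cycle, and $d=3$ on $A$. Members of $P$ beat $q\in D(p)$, so $p$ is a witness for none of them. At most one member of $A$ is therefore blocked, and some unblocked $v\in A$ beats an unblocked $v'\in A$. Now $v$ receives $3$ points from itself, $2$ from $y$, and at least $2$ from $v'$. So $\psi(v)\ge7>f(2)\ge\psi(y)$, a contradiction.

Suppose that $P\cap Q\ne\emptyset$. Then $y$ is blocked, and
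$$\psi(y)=2\,[p\mbox{ unblocked}]+[q\mbox{ unblocked}].$$
If $q$ is unblocked, then $\psi(p)\ge2\,[p\mbox{ unblocked}]+2>\psi(y)$. So $q$ is blocked and $\psi(y)\le2$. A blocked alternative with three victories is $p$, is $q$, or has one of $p,q$ as a witness with at most two victories. Each of $p,q$ thus accounts for at most one such alternative. But the six values of $d$ sum to $15$, so at least three of them equal $3$. One of these three alternatives is unblocked and has $\psi\ge3$, a contradiction.

\smallskip
(2) and (3). For $h\ge2$ and $r\ge1$, take alternatives $x,u,z_1,\dots,z_h,w_1,\dots,w_h$ and a set $B$ of $r$ more, so that $m=2h+r+2$. Orient the pairs inside $B$ arbitrarily, and the other pairs as follows.
\begin{itemize}
\item[-] $x$ beats everything except $u$.
\item[-] $u$ beats $x$, all of $B$, and every $w_i$.
\item[-] Every $z_i$ beats $u$ and all of $B$, and every member of $B$ beats every $w_i$.
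\item[-] $w_i$ beats $z_i$. For $i<j$, $z_i$ beats $z_j$, $z_j$ beats $w_i$, $w_i$ beats $w_j$, and $w_j$ beats $z_i$.
\end{itemize}
Then $d(x)=2h+r$ and $d(u)=h+r+1$, while $d(z_i)=h+r$ and all remaining values of $d$ are smaller. So $x$ is the unique Copeland winner, and $d(x)-d(u)=h-1$.

The $w_i$ and the members of $B$ are covered by $x$. Neither $x$ nor $u$ is blocked, because each of them, and every alternative beating either, beats all of $B$. Each $z_i$ is uncovered: it reaches $x$ and all $w_j$ through $u$, and it reaches $z_j$ for $j<i$ through $w_j$. Moreover, $w_i$ is a witness for $z_i$. So the blocked alternatives are exactly the $z_i$, and (6) gives
$$\psi(u)=f(h+r+1),\qquad \psi(x)=f(2h+r)-h(h+r)=f(h+r)+f(h).$$
All other scores are at most $f(h+r)$, and
$$\psi(u)-\psi(x)=h+r+2-f(h)=m-\tfrac12h(h+5).$$
For $h=2$ and $r=1$, the DSR winners are $x$ and $u$, both with score $14$. This proves (2). If $m>h(h+5)/2$, then $r=m-2h-2\ge1$ and $u$ is the only DSR winner. This proves (3). Q.E.D.

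\section{Conclusion}

Our findings are as follows.
\begin{itemize}
\item[(1)] Hou's list of properties is compatible with a monotonic and clone-independent winner set and with asymptotic resolvability, in polynomial time.
\item[(2)] One-ballot resolvability cannot replace asymptotic resolvability for neutral pairwise rules, or for rules that agree with maximin on three alternatives.
\item[(3)] The DSR method refines the Copeland method in all tournaments on $m$ alternatives exactly when $m\le6$.
\end{itemize}
We leave open whether some anonymous and neutral rule outside the two classes in (2) is one-ballot resolvable, monotonic, independent of clones, and contained in the uncovered set.

\section*{References}
\begin{description}
\item Arrow, K.J. (1963). {\em Social Choice and Individual Values}, 2nd ed. Wiley.
\item Berker, R.E., Casacuberta, S., Robinson, I., Ong, C., Conitzer, V., Elkind, E. (2025). From independence of clones to composition consistency: a hierarchy of barriers to strategic nomination. arXiv:2502.16973.
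\item Debord, B. (1987). Caract\'erisation des matrices des pr\'ef\'erences nettes et m\'ethodes d'agr\'egation associ\'ees. {\em Math\'ematiques et Sciences Humaines} 97, 5--17.
\item Fishburn, P.C. (1977). Condorcet social choice functions. {\em SIAM Journal on Applied Mathematics} 33, 469--489.
\item Holliday, W.H. (2024). An impossibility theorem concerning positive involvement in voting. arXiv:2401.05657.
\item Holliday, W.H. (2026). The incompatibility of the Condorcet winner and loser criteria with positive involvement and resolvability. arXiv:2601.10506.
\item Holliday, W.H., Pacuit, E. (2023). Split Cycle: a new Condorcet-consistent voting method independent of clones and immune to spoilers. {\em Public Choice} 197, 1--62.
\item Hou, F. (2024). A new social welfare function with a number of desirable properties. arXiv preprint, March 2024.
\item Laffond, G., Lain\'e, J., Laslier, J.-F. (1996). Composition-consistent tournament solutions and social choice functions. {\em Social Choice and Welfare} 13, 75--93.
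\item McKelvey, R.D. (1986). Covering, dominance, and institution-free properties of social choice. {\em American Journal of Political Science} 30, 283--314.
\item Miller, N.R. (1980). A new solution set for tournaments and majority voting. {\em American Journal of Political Science} 24, 68--96.
\item Schulze, M. (2011). A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. {\em Social Choice and Welfare} 36, 267--303.
\item Tideman, T.N. (1987). Independence of clones as a criterion for voting rules. {\em Social Choice and Welfare} 4, 185--206.
\end{description}

\end{document}
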